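# One Special Regressor in High-Dimensional Single-Index Models: Polynomial-Time Estimation and a Statistical Query Dichotomy for the Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the model $\mathbb E[Y\mid T,W]=m(T+W^\top\beta)$, where $\beta$ is $s$-sparse with bounded norm and the smooth link $m$ is unknown and need not be monotone. The $p$ controls $W$ are centered, sub-exponential and well conditioned, but otherwise unrestricted. The only distributional input is the propensity score of the scalar regressor $T$, to constant accuracy, on a set $\mathcal T$ where overlap holds. Call $m$ *responsive* if no non-degenerate light-tailed variable $V$ is uncorrelated with $m(t+V)$ for all $t\in\mathcal T$.

For every compact class of responsive links, and under least-squares identification conditions, we give a polynomial-time estimator with error $O(\sqrt{s\log(np)/n})$ once $n\gtrsim s\log(np)+\log^4(np)$. Conversely, every bounded non-responsive link has a translate and a design for which statistical query algorithms need the equivalent of $s^{2-o(1)}$ observations when $p\ge s^2$. If $T$ has a bounded conditional density with full support, responsiveness implies identification. The non-responsive links are then exactly the almost periodic functions whose number of frequencies grows at most exponentially. For each non-constant one and each $k$, some design raises the lower bound to $s^{k-o(1)}$, although exhaustive search still attains the rate above.

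**Keywords:** almost periodic functions; average derivatives; single-index models; special regressor; statistical queries

## 1 Introduction

Write the single-index model with the usual econometric normalization, in which one regressor has coefficient one:

$$Y_i=m_0(T_i+W_i^\top\beta_0)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid T_i,W_i]=0. \tag{1.1}$$

Here $T_i$ is a scalar, such as a price, a dose or a treatment indicator. The vector $W_i$ contains $p$ controls, and $\beta_0$ has at most $s$ non-zero entries. Identification asks little of the covariates (Ichimura, 1993; Horowitz, 2009). Computation is the obstacle. The semiparametric least squares criterion is not convex, and local methods need a pilot estimator.

Liu and Tao construct such a pilot from the average derivative. They assume that all covariates are continuous and follow a Gaussian copula with a sparse precision matrix, and that the average derivative is non-zero. Their inferential step needs no copula, so it is the pilot that limits the scope of the method. The restriction matters in practice. Their application uses a second-order polynomial in the underlying variables, and such controls have no joint density.

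Their construction raises a question: how much must be known about the covariates to make (1.1) tractable? We show that the conditional law of the one regressor $T$ can replace a model for all the covariates, and we determine for which links it does so. The relevant condition is

$$\text{for every non-degenerate light-tailed } V \text{ there is } t\in\mathcal T \text{ with } \operatorname{Cov}\big(V,m(t+V)\big)\neq0, \tag{1.2}$$

where $\mathcal T$ is the set of values of $T$ at which overlap holds. We call such links *$\mathcal T$-responsive*. Throughout, the link has a bounded Lipschitz derivative, $|\beta_0|_2$ is bounded, and $W$ is centered, sub-exponential and well conditioned.

The paper makes three contributions.

First, responsiveness is sufficient. Take a compact class of responsive links and propensity scores of constant accuracy. One pass over $O(s\log(np))$ observations then produces a list of constant length containing a pilot of any prescribed accuracy (Theorem 1). If the model is identified, a sequence of Lasso programs attains the rate of sparse linear regression for $n\gtrsim s\log(np)+\log^4(np)$ (Theorem 2). The controls may be discrete or functionally dependent, and the average derivative may vanish.

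Second, for bounded links and statistical query algorithms, responsiveness is necessary. Without it, finding a pilot for some translate of the link can require the equivalent of $s^{2-o(1)}$ observations. The same can happen for a responsive link when the propensity score is withheld (Theorem 3).

Third, we evaluate the condition when $T$ has a bounded conditional density with full support (Theorem 4). It fails exactly for almost periodic links with at most exponentially many frequencies. In particular, every unbounded link is responsive, and so is every non-constant link with a limit at either end of the line. For the exceptional links, no fixed power of $s$ suffices for statistical query algorithms across designs.

**Related Literature.** Polynomial-time guarantees for unknown links have mostly restricted either the design or the shape of the link. The design is Gaussian or elliptical in Plan and Vershynin (2016), Eftekhari et al. (2021) and Xu et al. (2026). It satisfies a linearity condition in Lin et al. (2019), has a known score in Yang et al. (2017), and is spherical or close to Gaussian in Bruna et al. (2023). General designs are allowed for monotone links by Kalai and Sastry (2009), Kakade et al. (2011), Dai et al. (2021) and Khan et al. (2024). For Gaussian designs, Damian et al. (2024) and Chen et al. (2026) describe the computational cost of a link through its generative exponent.

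Two earlier ideas are closest to ours. Lewbel (2000, 2007) weights by the inverse conditional density of a special regressor to linearize threshold-crossing models. Cornacchia et al. (2025) show that a random shift of the index makes links easy under a Gaussian design. We use Lewbel's weighting, but for an unknown link of general shape and only to obtain a pilot. Theorem 4 shows that, for a general design, shifts no longer make every link easy. We know of no earlier polynomial-time estimator with the sparse regression rate for unknown non-monotone links and controls of this generality.

Several tools are borrowed. The pilot uses the exponentiated gradient update of Kivinen and Warmuth (1997) and a perceptron-type argument as in Kalai and Sastry (2009). Its scores resemble the identification functions of property elicitation (Lambert et al., 2008). The study of functions annihilated by a convolution goes back to Schwartz (1947). The lower bounds use the hidden-direction construction of Diakonikolas et al. (2017, 2023) and a conditioning argument as in Brennan et al. (2021).

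**Notation.** We write $|v|_q$ for vector norms, $\|\cdot\|_q$ for $L_q(\mathbb P)$ norms and $\|\cdot\|_{\psi_1}$ for the sub-exponential Orlicz norm. A variable $V$ is *light-tailed* if $\|V\|_{\psi_1}<\infty$. Let $[x]_A$ be the truncation of $x$ to $[-A,A]$. Put $\ell=\log(np)$, $U_b=T+W^\top b$ and $U=U_{\beta_0}$. For a constant $L\ge1$, let

$$\mathcal H=\{g:\mathbb R\to\mathbb R:\ |g(0)|\le L,\ |g'|\le L,\ g' \text{ is } L\text{-Lipschitz}\}.$$

This class is compact under locally uniform convergence. The set $\mathcal T\subset\mathbb R$ is closed and non-empty. Constants $c,C$ may change from line to line and never depend on $(n,p,s)$. For convenience, the sample consists of three parts of size $n$.

**Organization.** Section 2 describes the estimator. Section 3 states the upper and lower bounds. Section 4 gives examples, and Section 5 concludes. The appendices contain the proofs.

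## 2 Semiparametric Estimation

### 2.1 The Pilot Estimator

Condition (1.2) is a statement about average derivatives. By Fubini's theorem (cf. Yitzhaki, 1996),

$$\operatorname{Cov}\big(V,m(t+V)\big)=\int m'(t+v)\,w_V(v)\,dv,\qquad w_V(v)=\mathbb E\big[(V-\mathbb EV)\mathbb I\{V>v\}\big]\ge0, \tag{2.1}$$

and $\int w_V=\operatorname{Var}V$. Thus (1.2) asks that, whatever weight the design induces, some available shift gives a non-zero weighted average derivative.

Inverse propensity weighting makes these shifts observable. Let $\pi_{t,h}(W)=\mathbb P(|T-t|\le h\mid W)$, and let $\hat\pi_{t,h}$ be an estimate. A *score* is a function

$$S(v;Y,T,W)=a_0(v)+\sum_{l=1}^Ja_l(v)R_l,\qquad R_l=\frac{[Y]_H\,\mathbb I\{|T-t_l|\le h\}}{\max\{\hat\pi_{t_l,h}(W),c_\pi\}}. \tag{2.2}$$

Here $t_l\in\mathcal T$, the constants $H,h,c_\pi$ are positive, and the $a_l$ are continuous, piecewise linear and compactly supported. The conditional mean of $R_l$ given $W$ approximates $m_0(t_l+W^\top\beta_0)$.

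The central fact, proved by duality in Lemmas 1 and 2, is that a responsive link admits a score for which

$$(\beta_0-b)^\top\mathbb E\big[W\,S(W^\top b;Y,T,W)\big]\ge |b-\beta_0|_2^2/L-\delta\qquad\text{for all } |b|_2\le2L. \tag{2.3}$$

The tolerance $\delta>0$ can be prescribed, and *the same functions $a_l$ work for every design*. Finitely many scores cover a compact class of links. Denote this finite set by $\mathcal S$.

**Step E1. One pass for each score.** Use the first subsample. For $S\in\mathcal S$, set $\theta_1=0\in\mathbb R^p$ and $\eta=\sqrt{\ell/n}$. For $i=1,\dots,n$, compute

$$b_{i,j}=\frac{L\sqrt s\,\sinh\theta_{i,j}}{\sum_{k=1}^p\cosh\theta_{i,k}},\qquad 
\gamma_i=\begin{cases}W_i\,S(W_i^\top b_i;Y_i,T_i,W_i),&|b_i|_2\le2L,\\-b_i/|b_i|_2,&|b_i|_2>2L,\end{cases}$$

and $\theta_{i+1}=\theta_i+\eta\gamma_i$. Return $\bar b_S=n^{-1}\sum_ib_i$.

**Step E2. Selection.** Let $\mathcal G\subset\mathcal H$ be a fixed finite set of bounded quadratic splines. On the second subsample, minimize $\sum_i(Y_i-g(T_i+W_i^\top b))^2$ over $g\in\mathcal G$ and $b\in\{0\}\cup\{\bar b_S:|\bar b_S|_2\le2L\}$. Call the minimizer $(b^{(0)},\hat g)$.

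### 2.2 Gauss–Newton Updates

**Step E3. Penalized updates.** Let $N_1=\lceil C_1(s\ell+\ell^3)\rceil$. From the third subsample take as many disjoint blocks of sizes $N_k=2^{k-1}N_1$, $k=1,2,\dots$, as fit. On block $k$, write $N=N_k$ and $b=b^{(k-1)}$.

Partition $\mathbb R$ into bins of length $N^{-1/2}$. Let $u_i$ be the center of the bin containing $T_i+W_i^\top b$, and let $\bar Y_i,\bar W_i$ be the sample means in that bin. With $D_i=\hat g'(u_i)(W_i-\bar W_i)$ and $\lambda=C_\lambda\sqrt{\ell/N}$, set

$$b^{(k)}\in\arg\min_{\beta}\ \frac1N\sum_{i=1}^N\big(Y_i-\bar Y_i-D_i^\top(\beta-b)\big)^2+2\lambda|\beta|_1. \tag{2.4}$$

The last iterate is our estimator $\hat\beta_n$.

Steps E1 and E2 take $O(np)$ arithmetic operations and $O(n)$ propensity evaluations. Step E3 solves $O(\log n)$ Lasso programs.

## 3 Theoretical Results

### 3.1 Rate of Convergence

**Assumption 1.** The observations are i.i.d. from (1.1), with $m_0\in\mathcal H$, $|\beta_0|_0\le s$ and $|\beta_0|_2\le L$. We have $\mathbb EW=0$, and $\mathbb E(v^\top W)^2\ge1/L$ and $\|v^\top W\|_{\psi_1}\le L$ for every unit vector $v$. Also $\|T\|_{\psi_1}\le L$, and $\mathbb E[e^{a\varepsilon}\mid T,W]\le e^{L^2a^2/2}$ for all real $a$.

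**Assumption 2.** The link $m_0$ belongs to a closed set $\mathcal M\subset\mathcal H$ of $\mathcal T$-responsive functions.

**Assumption 3.** There is a fixed positive function $\underline\pi$ such that $\mathbb P\{\pi_{t,h}(W)<\underline\pi(t,h,\delta)\}\le\delta$ for all $t\in\mathcal T$ and $h,\delta>0$.

**Assumption 4.** For the finitely many pairs $(t,h)$ used in $\mathcal S$, the functions $\hat\pi_{t,h}$ take values in $[0,1]$, do not depend on the sample, and satisfy $\mathbb E|\hat\pi_{t,h}(W)-\pi_{t,h}(W)|\le e_0$.

**Remark 3.1.** The accuracy $e_0$ is a constant, so no convergence rate is required. Assumption 4 holds when $T$ is assigned by a known rule. It also holds with probability tending to one for any consistent estimator trained on separate data, whose cost we do not count. Under a Gaussian copula, $\mathbb P(T\le t\mid W)$ is a probit in the normal scores of $W$ and involves only one row of the precision matrix. The bound on $|\beta_0|_2$ says that $T$ carries a non-vanishing share of the coefficient vector.

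**Theorem 1 (Pilot Estimation).** *Let Assumptions 1–3 hold and fix $r\in(0,1/3]$. There are a finite set $\mathcal S$ and constants $e_0,C>0$, depending only on $(r,L,\mathcal T,\mathcal M,\underline\pi)$, with the following property. If Assumption 4 holds and $n\ge Cs\ell$, then with probability at least $1-1/(np)$,*

$$\min_{S\in\mathcal S}|\bar b_S-\beta_0|_2\le r.$$

Selection and refinement require identification. We impose uniqueness and local curvature of the population least squares solution.

**Assumption 5.** The index $U$ has a density bounded by $L$. There are a fixed positive function $\zeta$ and a constant $\kappa\in(0,1]$ such that:

(i) $Q(b,g):=\mathbb E(m_0(U)-g(U_b))^2\ge\zeta(r)$ whenever $g\in\mathcal H$, $|b|_2\le2L$ and $|b-\beta_0|_2\ge r>0$;

(ii) $\mathbb E[m_0'(U_b)^2\operatorname{Var}(v^\top W\mid U_b)]\ge\kappa$ whenever $|v|_2=1$ and $|b-\beta_0|_2\le\kappa$.

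**Theorem 2 (Non-asymptotic Bound).** *Let Assumptions 1–3 and 5 hold. One can choose $\mathcal S,\mathcal G,C_1,C_\lambda$ and constants $e_0,C>0$, depending only on $(L,\mathcal T,\mathcal M,\underline\pi,\zeta,\kappa)$, with the following property. If Assumption 4 holds and $n\ge C(s\ell+\ell^4)$, then with probability at least $1-C/(np)$,*

$$|\hat\beta_n-\beta_0|_2\le C\sqrt{\frac{s\log(np)}{n}}. \tag{3.1}$$

**Remark 3.2.** Take $W$ and $\varepsilon$ standard normal and the link known. The Kullback–Leibler divergence per observation between $\beta$ and $\beta'$ is at most $L^2|\beta-\beta'|_2^2/2$. The Fano argument for linear regression (Raskutti et al., 2011) therefore gives a lower bound of order $\sqrt{s\log(p/s)/n}$. This matches (3.1) when $\log(np)\asymp\log(p/s)$.

Keeping the $s$ largest coordinates of $\hat\beta_n$ at most doubles its $\ell_2$ error and gives $\ell_1$ error $O(s\sqrt{\ell/n})$. This is the kind of input required by de-biasing procedures such as that of Liu and Tao.

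**Remark 3.3.** The sets $\mathcal S,\mathcal G$ and the constants come from compactness arguments. They are free of $(n,p,s)$, but we give no explicit bounds, and they may be large. Our assumptions also do not contain those of Liu and Tao, who allow periodic links, for instance. Theorem 4 shows that such links require restrictions on the design.

### 3.2 Computational Lower Bounds

A statistical query algorithm (Kearns, 1998) adaptively chooses functions of one observation with values in $[0,1]$. It receives their expectations up to an adversarial error $\tau$, which corresponds to a sample of size $\tau^{-2}$.

Consider a family of instances of (1.1), defined for each $(s,p)$, in which $|\beta_0|_2$ equals a constant $\sigma>0$. We call it **$k$-hard** if, for every $\epsilon\in(0,1)$, there is $c>0$ such that the following holds for all large $s$ and all $p\ge s^2$. Every algorithm that makes at most $e^{s^c}$ queries with $\tau=s^{-(k-\epsilon)/2}$, and outputs at most $e^{s^c}$ vectors, fails on some instance. Failure means that, with probability more than $1/2$, no output vector lies within $\sigma/2$ of $\beta_0$.

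In the hard families below, the link is known and $\operatorname{Cov}(W)=I$. Assumption 1 holds after $L$ is enlarged to a constant free of $(s,p)$.

**Theorem 3 (Necessity).**

*(i) Let $m\in\mathcal H$ be bounded and not $\mathcal T$-responsive. There is a 2-hard family whose link is a translate of $m$, and in which $T$ is independent of $W$ and has a known law with support $\mathcal T$.*

*(ii) There is a 2-hard family with $T\in\{0,1\}$, a $\{0,1\}$-responsive link, and an unknown propensity score bounded away from zero and one.*

Part (i) is a converse to Theorem 1. Part (ii) shows that Assumption 4 cannot be dropped from that theorem. We do not claim that these two families satisfy Assumption 5. The families in the next theorem do.

**Assumption 6.** Given $W$, the regressor $T$ has a density $f(t\mid W)\le L$. For a fixed positive sequence $(f_K)$ and every integer $K\ge1$,

$$\mathbb P\{f(t\mid W)\ge f_K\text{ for all }|t|\le K\}\ge1-1/K.$$

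Call $m$ **oscillatory** if it is a uniform limit on $\mathbb R$ of trigonometric polynomials with frequencies in a set $\Lambda\subset\mathbb R$ such that

$$\sum_{\lambda\in\Lambda}e^{-a|\lambda|}<\infty\quad\text{for some }a>0. \tag{3.2}$$

Constants, continuous periodic functions and their finite sums are oscillatory.

**Theorem 4 (Dichotomy under Full Support).**

*(i) A link $m\in\mathcal H$ is $\mathbb R$-responsive if and only if it is not oscillatory.*

*(ii) Let $m_0$ belong to a closed set $\mathcal M\subset\mathcal H$ with no oscillatory member. Then Assumptions 1 and 6 imply Assumptions 2, 3 and 5 with $\mathcal T=\mathbb R$. Hence Theorem 2 applies, with constants depending only on $(L,\mathcal M,(f_K))$.*

*(iii) Let $m\in\mathcal H$ be oscillatory and non-constant. For every integer $k\ge2$ there is a $k$-hard family with link $m$ in which $T$ is standard normal and independent of $W$. This family satisfies Assumption 5, and an exhaustive-search estimator attains (3.1) on it for $n\ge C(s\ell+\ell^4)$.*

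Classical identification theory excludes periodic links when some regressors are discrete (Ichimura, 1993). Theorem 4 identifies the larger class that must be excluded for computation. For example, $\sin u+\sin(\sqrt2u)$ is not periodic, but part (iii) applies to it.

## 4 Examples

The class of responsive links grows with the variation in $T$.

**Proposition 1.** *Let $m\in\mathcal H$.*

*(a) If $\mathcal T$ is a single point, $m$ is responsive if and only if it is strictly monotone.*

*(b) If $\mathcal T$ contains two points, $m$ is also responsive when it is strictly convex, strictly concave, or positive and strictly log-concave.*

*(c) Suppose $\mathcal T$ contains an open interval and $m'$ extends to a bounded analytic function on a strip around $\mathbb R$. Then $m$ is responsive if and only if it is not oscillatory.*

*(d) If $m$ is unbounded, or is non-constant with a limit at $+\infty$ or $-\infty$, then it is not oscillatory.*

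By (b), a single randomized binary treatment yields a pilot for a hump-shaped link such as $e^{-u^2}$. By (c) and (d), a treatment with bounded continuous support suffices for $3u+10\sin u$, the first simulation link of Liu and Tao. A class allowed in Theorem 4(ii) is

$$\mathcal M=\Big\{m\in\mathcal H:\ m\text{ is monotone on }[L,\infty),\ \max_{[-L,L]}m-\min_{[-L,L]}m\ge1/L\Big\}.$$

Its members may rise and fall any number of times to the left of $L$.

## 5 Conclusion

For sub-exponential, well-conditioned controls, a rough propensity score for one regressor can replace a model for the joint law of the covariates. Responsiveness of the link is sufficient for this, and for bounded links it is necessary in the statistical query sense of Theorem 3. With full support, only a thin class of almost periodic links is excluded. Explicit constants and an extension to controls with polynomial tails remain open.

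## References

Brennan, M., Bresler, G., Hopkins, S., Li, J., and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Bruna, J., Pillaud-Vivien, L., and Zweig, A. (2023). On single index models beyond Gaussian data. arXiv:2307.15804.

Chen, S., Wu, B., Lu, M., Yang, Z., and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Cornacchia, E., Mikulincer, D., and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Dai, R., Song, H., Barber, R., and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

Damian, A., Pillaud-Vivien, L., Lee, J., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

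Diakonikolas, I., Kane, D., Ren, L., and Sun, Y. (2023). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Eftekhari, H., Banerjee, M., and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research*, 22.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

Horowitz, J. L. (2009). *Semiparametric and Nonparametric Methods in Econometrics*. Springer.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, 58:71–120.

Kakade, S., Kalai, A., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

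Kalai, A. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. *COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006.

Khan, S., Lan, X., Tamer, E., and Yao, Q. (2024). Estimating high dimensional monotone index models by iterative convex optimization. Working paper.

Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132:1–63.

Kuchibhotla, A. K. and Chakrabortty, A. (2018). Moving beyond sub-Gaussianity in high-dimensional statistics. arXiv:1804.02605.

Lambert, N., Pennock, D., and Shoham, Y. (2008). Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 97:145–177.

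Lewbel, A. (2007). Endogenous selection or treatment model estimation. *Journal of Econometrics*, 141:777–806.

Lin, Q., Zhao, Z., and Liu, J. (2019). Sparse sliced inverse regression via Lasso. *Journal of the American Statistical Association*, 114:1726–1739.

Liu, R. and Tao, J. Estimation and inference of semiparametric single-index models with high-dimensional covariates. Working paper.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory*, 62:1528–1537.

Raskutti, G., Wainwright, M., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994.

Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Annals of Mathematics*, 48:857–929.

Xu, J., Jia, Y., Chen, Y., and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

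Yang, Z., Balasubramanian, K., and Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

Yitzhaki, S. (1996). On using linear regressions in welfare economics. *Journal of Business & Economic Statistics*, 14:478–486.

## Appendix A: Proofs of Main Results

The lemmas used here are stated and proved in Appendices B and C.

**Proof of Theorem 1.** Apply Lemma 2 with $\delta=r^2/(4L)$, and consider the run of Step E1 with a score satisfying (2.3). Let $\mathbb E_i$ denote expectation given the first $i-1$ observations. Put

$$x_i=|b_i-\beta_0|_2,\qquad d_i=(\beta_0-b_i)^\top\mathbb E_i\gamma_i.$$

If $|b_i|_2\le2L$, then $d_i\ge x_i^2/L-r^2/(4L)$, and $x_i^2\ge rx_i-r^2/4$. Otherwise $d_i\ge|b_i|_2-L\ge x_i/3$. In both cases,

$$d_i\ge \frac{r x_i}{L}-\frac{r^2}{2L}. \tag{A.1}$$

Let $\rho=L\sqrt s$, so that $|\beta_0|_1\le\rho$, and define

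$$\Gamma_i=p^{-1}e^{-\theta_i^\top\beta_0/\rho}\sum_j\cosh\theta_{i,j}.$$

Then $\Gamma_1=1$ and $\Gamma_i\ge1/(2p)$. With probability weights $q_{j,\pm}\propto e^{\pm\theta_{i,j}}$,

$$\frac{\Gamma_{i+1}}{\Gamma_i}=\sum_{j,\pm}q_{j,\pm}\exp\big\{\eta(\pm\gamma_{i,j}-\gamma_i^\top\beta_0/\rho)\big\},\qquad \sum_{j,\pm}\pm q_{j,\pm}\gamma_{i,j}=\frac{\gamma_i^\top b_i}{\rho}.$$

The score is bounded and $|\beta_0|_2\le\rho$. Hence each variable multiplying $\eta$ has conditional $\psi_1$ norm at most $C$. For small $\eta$ it follows that

$$\mathbb E_i[\Gamma_{i+1}/\Gamma_i]\le1-\eta d_i/\rho+C\eta^2\le\exp(-\eta d_i/\rho+C\eta^2).$$

Thus $\Gamma_i\exp\{\sum_{k<i}(\eta d_k/\rho-C\eta^2)\}$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$\frac1n\sum_{i=1}^nd_i\le\rho\Big(C\eta+\frac{\log(2p)+\ell}{\eta n}\Big)\le C\sqrt{s\ell/n}\le\frac{r^2}{2L}.$$

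Combining this with (A.1) gives $|\bar b_S-\beta_0|_2\le n^{-1}\sum_ix_i\le r$. □

**Proof of Theorem 2.** Take $\delta_0,C_\lambda,C_2$ from Lemma 4. Apply Lemma 3 with $\delta=\delta_0$ to obtain $r$ and $\mathcal G$. Then apply Theorem 1 with this $r$. Outside an event of probability $e^{-\ell}+Ce^{-cn}$, the pair $(b^{(0)},\hat g)$ satisfies the hypotheses of Lemma 4.

Write $r_k=|b^{(k)}-\beta_0|_2$. Choose $C_1$ so large that Lemma 4 applies to $N_1$ and $C_2\sqrt{s\ell/N_1}\le\delta_0/2$. The blocks are independent, so induction gives $r_k\le\delta_0$ and

$$r_k\le r_{k-1}/4+C_2\sqrt{s\ell/N_k}\le4^{-k}\delta_0+2C_2\sqrt{s\ell/N_k}.$$

The additional failure probability is at most $Cne^{-2\ell}$.

For the last block, $N_k\ge n/4$. Since $n\ge s\ell+\ell^4$, we also have

$$4^{-k}\le4(N_1/n)^2\le C\{(s\ell/n)^2+\ell^6/n^2\}\le C\sqrt{s\ell/n}.$$

This proves (3.1). □

The hard families share one construction. Start with a pair $(V,T)$, where $V$ is light-tailed with mean zero and variance $\sigma^2>0$, and a link $m_0$ with $\sup|m_0|<B$. Draw $Y\in\{-B,B\}$ with

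$$\mathbb P(Y=\pm B\mid V,T)=\tfrac12\big(1\pm m_0(T+V)/B\big).$$

For an $s$-sparse unit vector $u$ and an independent $G\sim N(0,I_p)$, set

$$W=(V/\sigma)u+(I-uu^\top)G,\qquad\beta_0=\sigma u. \tag{A.2}$$

Then $W^\top\beta_0=V$ and $\operatorname{Cov}(W)=I$. If $T$ is light-tailed, Assumption 1 holds with a constant free of $(s,p,u)$. By Lemma 7, the family is $k$-hard provided that

$$\mathbb E[V^j\mid T,Y]\text{ equals the }j\text{th moment of }N(0,\sigma^2),\qquad 1\le j<k. \tag{A.3}$$

**Proof of Theorem 3.** (i) Let $V_0$ violate (1.2). Put $V=V_0-\mathbb EV_0$ and $m_0=m(\mathbb EV_0+\cdot)$. Take $T$ light-tailed, independent of $V$, and with support $\mathcal T$. Since $\mathbb EV=0$ and $\mathbb E[Vm_0(t+V)]=0$ on $\mathcal T$, we have $\mathbb E[V\mathbb I\{Y=\pm B\}\mid T]=0$. This is (A.3) with $k=2$.

(ii) Let $m_0(u)=e^{-(u-1/2)^2}$, which is responsive by Proposition 1(b). It satisfies $m_0(1+v)=m_0(-v)$ and

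$$m_0(-3)<m_0(3)<m_0(-1)<m_0(1).$$

Any number between $m_0(3)$ and $m_0(-1)$ can therefore be written as

$$x_{-3}m_0(-3)+x_{-1}m_0(-1)=x_1m_0(1)+x_3m_0(3),$$

with all $x_v>0$ and $x_{-3}+x_{-1}=x_1+x_3=1$. Let $\mathbb P(V_0=v)\propto x_v/|v|$ on $\{\pm1,\pm3\}$. Then $\mathbb EV_0=\mathbb E[V_0m_0(V_0)]=0$.

Let $T$ be an independent fair Bernoulli variable, and put $V=(1-2T)V_0$. Then $m_0(T+V)=m_0(V_0)$, so $\mathbb E[V\mid T]=\mathbb E[Vm_0(T+V)\mid T]=0$. This gives (A.3) with $k=2$. All eight values of $(V,T)$ have positive probability, so the propensity score is bounded away from zero and one. □

**Proof of Theorem 4.** (i) This is part of Lemma 5.

(ii) Assumption 2 follows from (i). For Assumption 3, take $\underline\pi(t,h,\delta)=2hf_K$ with $K\ge\max(|t|+h,1/\delta)$. No member of $\mathcal M$ is constant or periodic, so Lemma 6 gives Assumption 5.

(iii) Take $V$ from Lemma 5(c) and an independent standard normal $T$. Then

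$$\mathbb E[V^j\mathbb I\{Y=\pm B\}\mid T]=\tfrac12(1\pm\bar m/B)\,\mathbb EV^j,\qquad 0\le j\le k,$$

which gives (A.3).

For a unit vector $v$, the variable $v^\top W$ is a combination of $V/\sigma$ and an independent standard normal variable. One of the two coefficients is at least $2^{-1/2}$ in absolute value. Hence $v^\top W$ has a uniformly bounded density, and Lemma 6 with $\mathcal M=\{m\}$ gives Assumption 5.

Finally, replace the output of Step E1 by an $r$-net of the $s$-sparse vectors of norm at most $L$. It has at most $(3Lp/r)^s\le e^{Cs\ell}$ elements. Lemmas 3 and 4 do not use responsiveness, so the proof of Theorem 2 applies. □

**Proof of Proposition 1.** (a) A strictly monotone function of a non-degenerate $V$ has non-zero covariance with $V$. If $m$ is not strictly monotone, then $m(t+v_1)=m(t+v_2)$ for some $v_1\ne v_2$. A variable supported on these two points violates (1.2).

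(b) Let $t_0<t_1$ belong to $\mathcal T$. If $m$ is strictly convex or concave, then $m(t_1+v)-m(t_0+v)$ is strictly monotone, so the two covariances cannot both vanish. In the log-concave case, put $\mu=\mathbb EV$. The ratio $m(t_1+v)/m(t_0+v)$ is strictly decreasing, so

$$m(t_1+\mu)\,m(t_0+v)-m(t_0+\mu)\,m(t_1+v)$$

has the sign of $v-\mu$. Evaluated at $V$, it has positive covariance with $V$.

(c) By (2.1), the covariance is analytic in $t$. If it vanishes on an interval, it vanishes on $\mathbb R$. Now apply Theorem 4(i).

(d) An oscillatory function is bounded and Bohr almost periodic. Hence there are $\tau_j\to\infty$ with $m(\cdot\pm\tau_j)\to m$ uniformly. A limit at either end then forces $m$ to be constant. □

## Appendix B: Technical Proofs Related to Results in Section 3.1

**Lemma 1.** *Let $m\in\mathcal H$ be $\mathcal T$-responsive and let $A,\delta>0$. There are $t_1,\dots,t_J\in\mathcal T$ and functions $a_0,\dots,a_J$ as in (2.2) such that*

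$$\mathbb E\Big[(V-V')\Big\{a_0(V')+\sum_{l=1}^Ja_l(V')\,m(t_l+V)\Big\}\Big]\ge\mathbb E(V-V')^2-\delta$$

*for every pair $(V,V')$ whose $\psi_1$ norms are at most $A$.*

*Proof.* The laws of such pairs form a convex, weakly compact set $\mathcal P$. Let $\mathcal L$ be the vector space of all functions

$$F(v,v')=(v-v')\Big\{a_0(v')+\sum_la_l(v')m(t_l+v)\Big\},$$

with arbitrary finite choices of $t_l\in\mathcal T$ and $a_l$. Define $\Xi(P,F)=\int\{F-(v-v')^2\}\,dP$. It is affine in each argument, and continuous in $P$ by uniform integrability. For such a function with one compact domain, the minimax theorem of Fan (1953) gives

$$\sup_{F\in\mathcal L}\min_{P\in\mathcal P}\Xi(P,F)=\min_{P\in\mathcal P}\sup_{F\in\mathcal L}\Xi(P,F).$$

It suffices to show that the right side is zero.

The inner supremum is infinite unless $\int F\,dP=0$ for all $F\in\mathcal L$. In that case, almost surely,

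$$\mathbb E[V-V'\mid V']=0,\qquad\mathbb E[(V-V')m(t+V)\mid V']=0.$$

The second equality holds for $t$ in a countable dense subset of $\mathcal T$, and hence on $\mathcal T$ by continuity. Almost every conditional law of $V$ given $V'$ is therefore light-tailed, has mean $V'$, and makes all covariances in (1.2) vanish. By responsiveness it is degenerate. Thus $V=V'$ almost surely, and the supremum is zero. Since $\mathcal P$ contains such diagonal laws, the minimum is zero. □

**Lemma 2.** *For each $\delta>0$ there are a finite set $\mathcal S$ and $e_0>0$, depending only on $(\delta,L,\mathcal T,\mathcal M,\underline\pi)$, such that under Assumptions 1–4 some $S\in\mathcal S$ satisfies (2.3).*

*Proof.* Put $V=W^\top\beta_0$ and $V'=W^\top b$. Fix $m\in\mathcal M$ and apply Lemma 1 with $A=2L^2$ and tolerance $\delta/2$. We have $\mathbb E(V-V')^2\ge|b-\beta_0|_2^2/L$. By Cauchy–Schwarz, (2.3) follows if

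$$\big\|\mathbb E[R_l\mid W]-m(t_l+V)\big\|_2\le\delta',\qquad l=1,\dots,J, \tag{B.1}$$

for a sufficiently small $\delta'$ depending on $\delta$, $L$ and the $a_l$.

Write $\pi,\hat\pi$ for the propensities in $R_l$. Then $\mathbb E[R_l\mid W]=\varrho\mu_l$, where

$$\varrho=\frac{\pi}{\max(\hat\pi,c_\pi)},\qquad \mu_l=\mathbb E\big[[Y]_H\bigm| |T-t_l|\le h,\ W\big].$$

When $\pi=0$, set $\mu_l=m_0(t_l+V)$. Since $|Y-[Y]_H|\le Y^2/H$, for $h\le1\le H$ we have

$$|\mu_l-m_0(t_l+V)|\le Lh+C(1+V^2)/H.$$

Take $c_\pi=\min_l\underline\pi(t_l,h,\delta'')$. On $\{\pi<c_\pi\}$ we have $|\varrho-1|\le1$. On its complement, $|\varrho-1|\le|\hat\pi-\pi|/c_\pi$. Thus $\mathbb E(\varrho-1)^4\le\delta''+e_0/c_\pi^4$, and

$$\|\varrho\mu_l-m_0(t_l+V)\|_2\le C\{h+1/H+(\delta''+e_0/c_\pi^4)^{1/4}\}.$$

Choose $h,H,\delta''$, and then $e_0$, to make this at most $\delta'/2$.

We also have $|m_0(u)-m(u)|\le2L(1+|u|)$ and $\|V\|_{\psi_1}\le L^2$. Hence $\|m_0(t_l+V)-m(t_l+V)\|_2\le\delta'/2$ for all $m_0$ in a neighborhood of $m$ that does not depend on the design. This proves (B.1) on that neighborhood. Finitely many such neighborhoods cover $\mathcal M$. Take their scores and the smallest $e_0$. □

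**Lemma 3.** *Let Assumptions 1 and 5 hold. For each $\delta>0$ there are $r\in(0,1/3]$, constants $c,C>0$ and a finite $\mathcal G$ with the following property. Suppose Step E2 is run on a fixed list of at most $e^{cn}$ vectors of norm at most $2L$, one of which is within $r$ of $\beta_0$. Then, with probability at least $1-Ce^{-cn}$,*

$$|b^{(0)}-\beta_0|_2\le\delta,\qquad\|\hat g'(U)-m_0'(U)\|_4\le\delta.$$

*The last norm is taken over a new observation.*

*Proof.* Bounded quadratic splines are dense in $\mathcal H$. To see this, interpolate $g'$ linearly on a fine grid of a long interval, and bring it to zero with slope $\pm L$ outside that interval. Given $\zeta'>0$, compactness therefore provides $\mathcal G$ and $r$ such that some candidate pair has $Q\le\zeta'/2$.

The variables $g(U_b)^2-2Yg(U_b)$ are uniformly sub-exponential, with means $Q(b,g)-\mathbb Em_0(U)^2$. Bernstein's inequality and a union bound give $Q(b^{(0)},\hat g)\le\zeta'$ with the stated probability. By Assumption 5(i), $|b^{(0)}-\beta_0|_2$ tends to zero uniformly as $\zeta'\to0$. For $d=\hat g-m_0$, the same is true of

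$$\|d(U)\|_2\le\sqrt{\zeta'}+C|b^{(0)}-\beta_0|_2.$$

For $x,y,K>0$, cover $[-K,K]$ by $\lceil8KL/x\rceil$ intervals of length $x/(4L)$. The function $d'$ is $2L$-Lipschitz. If $|d'|>x$ somewhere on one of these intervals, then $|d'|\ge x/2$ throughout it. The part of that interval where $|d|\le y$ then has length at most $4y/x$. Since $U$ has density at most $L$,

$$\mathbb P\{|d'(U)|>x\}\le\mathbb P(|U|>K)+\lceil8KL/x\rceil\frac{4Ly}{x}+\frac{\|d(U)\|_2^2}{y^2}.$$

Choose $x,K,y,\zeta'$ in this order and use $|d'|\le2L$. □

The next proof uses the following case of Theorem 3.1 of Kuchibhotla and Chakrabortty (2018). For i.i.d. $\xi_i$ with $\|\xi_i\|_{\psi_1}\le K$ and $x\ge1$, with probability at least $1-2e^{-x}$,

$$\Big|\frac1N\sum_{i=1}^N\xi_i^2-\mathbb E\xi_1^2\Big|\le CK^2\Big(\sqrt{\frac xN}+\frac{x^2}{N}\Big). \tag{B.2}$$

For $x=3\ell$ and $N\ge\ell^3$, the right side is at most $CK^2\sqrt{\ell/N}$.

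**Lemma 4.** *Under Assumptions 1 and 5 there are constants $\delta_0,C_\lambda,C_2,C_3>0$ with the following property. Fix $b$ and $\hat g\in\mathcal H$ such that $r:=|b-\beta_0|_2\le\delta_0$ and $\|\hat g'(U)-m_0'(U)\|_4\le\delta_0$. If $N\ge C_3(s\ell+\ell^3)$, then with probability at least $1-Ce^{-2\ell}$ every solution $b^+$ of (2.4) satisfies*

$$|b^+-\beta_0|_2\le r/4+C_2\sqrt{s\ell/N}.$$

*Proof.* Constants $c,C$ in this proof do not depend on $\delta_0\le\kappa$. We choose $C_3$ last, and in particular so that $\sqrt{\ell/N}\le\delta_0^2$. Let $\|\cdot\|_N$ be the empirical $L_2$ norm, let $D$ have rows $D_i^\top$, and put $\omega_i=\hat g'(u_i)$. We drop the subscript $i$ for a generic observation. Lipschitz continuity of the derivatives gives

$$\|\omega-m_0'(U_b)\|_4\le C\delta_0. \tag{B.3}$$

*Remainder.* Let $x_i=W_i^\top(\beta_0-b)$ and $\rho_i=m_0(U_i)-m_0(u_i)-\omega_ix_i$. Then

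$$|\rho|\le LN^{-1/2}+\min\big\{2L|x|,\ |m_0'(U_b)-\omega||x|+Lx^2/2\big\}.$$

Hence $\|\rho\|_2\le C(N^{-1/2}+\delta_0r)$ and $\|\rho\|_{\psi_1}\le C(N^{-1/2}+r)$. By (B.2), with the required probability,

$$\|\rho\|_N\le C(N^{-1/2}+\delta_0r). \tag{B.4}$$

*Noise.* Subtracting bin means is an orthogonal projection $\Pi$ of $\mathbb R^N$, and $\omega_i$ is constant within bins. By (B.2) and a union bound, $\sum_iD_{i,j}^2\le L^2\sum_iW_{i,j}^2\le CN$ for all $j$. The errors are conditionally sub-Gaussian. For a large enough $C_\lambda$, with the required probability,

$$|D^\top\varepsilon/N|_\infty\le\lambda/2. \tag{B.5}$$

*Curvature.* For a unit vector $v$ and a function $a$ on the bin centers with $|a|\le A$, put

$$F_{v,a}=\omega^2\big([v^\top W]_A-a(u)\big)^2.$$

Truncation is a contraction, so $\|Dv\|_N^2\ge\inf_a\mathbb P_NF_{v,a}$, where $\mathbb P_N$ is the empirical mean. By Assumption 5(ii) and (B.3),

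$$(\mathbb EF_{v,a})^{1/2}\ge\sqrt\kappa-L\|v^\top W-[v^\top W]_A\|_2-CA\delta_0\ge\sqrt\kappa/2,$$

if we first take $A$ large and then $\delta_0$ small.

Let $R=c_2\sqrt{N/\ell}$, and let $\epsilon_i$ be independent random signs. Symmetrization and contraction give

$$\mathbb E\sup_{|v|_1\le R,\ |a|\le A}|\mathbb P_NF_{v,a}-\mathbb EF_{v,a}|\le CR\,\mathbb E\Big|\frac1N\sum_i\epsilon_iW_i\Big|_\infty+\frac C{\sqrt N}\sum_{B}\mathbb P(U_b\in B)^{1/2},$$

where $B$ runs over the bins. The first term is at most $Cc_2$ by Bernstein's inequality. Writing $u_B$ for the center of $B$, Cauchy–Schwarz bounds the sum over bins by

$$\{\mathbb E(1+u^2)\}^{1/2}\Big\{\sum_B(1+u_B^2)^{-1}\Big\}^{1/2}\le CN^{1/4}.$$

Take $c_2$ small and $N$ large. By the bounded differences inequality, the supremum is at most $\kappa/8$ with probability at least $1-e^{-cN}$. With $c_1=\sqrt{\kappa/8}$, this yields

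$$\|Dv\|_N\ge c_1\big(|v|_2-|v|_1/R\big)\qquad\text{for all }v\in\mathbb R^p. \tag{B.6}$$

*Basic inequality.* We have $\Pi Y=D(\beta_0-b)+\Pi(\rho+\varepsilon)$. Put $\Delta=b^+-\beta_0$. Comparing the criterion at $b^+$ and $\beta_0$, and using (B.5), gives

$$\tfrac12\|D\Delta\|_N^2+\lambda|\Delta|_1\le E:=4\lambda\sqrt s\,|\Delta|_2+2\|\rho\|_N^2.$$

By (B.6), $c_1|\Delta|_2\le\sqrt{2E}+c_1E/(\lambda R)$. The product $\lambda R$ is a constant, and $R\ge16\sqrt s$ when $C_3$ is large. Solving for $|\Delta|_2$ gives

$$|\Delta|_2\le C\big(\lambda\sqrt s+\|\rho\|_N+\|\rho\|_N^2\big).$$

Insert (B.4) and take $\delta_0$ small enough that the coefficient of $r$ is at most $1/4$. □

## Appendix C: Technical Proofs Related to Results in Section 3.2

**Lemma 5.** *For $m\in\mathcal H$ the following are equivalent.*

*(a) The link $m$ is not $\mathbb R$-responsive.*

*(b) The link $m$ is oscillatory.*

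*(c) For every integer $k\ge2$ there is a light-tailed $V$ with a bounded density, whose first $k$ moments are those of $N(0,\sigma^2)$ for some $\sigma>0$, and a constant $\bar m$ such that*

$$\mathbb E[V^jm(t+V)]=\bar m\,\mathbb EV^j\qquad\text{for all }t\in\mathbb R,\ 0\le j\le k.$$

*Proof.* The implication (c)⇒(a) is immediate. For the others we use the map $z\mapsto\tanh(az/2)$, which sends the strip $|\operatorname{Im}z|<\pi/(2a)$ conformally onto the unit disc. For real $\lambda$,

$$e^{-a|\lambda|}\le1-|\tanh(a\lambda/2)|\le2e^{-a|\lambda|}.$$

Thus (3.2) is the Blaschke condition for the image of $\Lambda$.

(a)⇒(b). Let $V$ violate (1.2), and put $w=w_V/\operatorname{Var}V$. This is a probability density. By Cauchy–Schwarz, $w(v)\le Ce^{-2h|v|}$ for some $h>0$. By (2.1), the function $t\mapsto\int m(t+v)w(v)\,dv$ equals a constant $\bar m$. In particular, $|m-\bar m|\le L\int|v|w(v)\,dv$, so $m$ is bounded.

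The transform $\hat w(z)=\int e^{izv}w(v)\,dv$ is bounded and analytic on $|\operatorname{Im}z|<h$, and $\hat w(0)=1$. Its real zeros therefore form a symmetric set $\Lambda$ satisfying (3.2). Because $\int(m-\bar m)(t+v)w(v)\,dv\equiv0$, the distributional Fourier transform of $m-\bar m$ is supported in $\Lambda$.

Convolve $m-\bar m$ with an approximate identity whose Fourier transforms are smooth and compactly supported. Each convolution is bounded, and its transform is supported on finitely many points of $\Lambda$. It is therefore a trigonometric polynomial with frequencies in $\Lambda$. These convolutions converge uniformly because $m$ is Lipschitz.

(b)⇒(c). Let $\Lambda'=(\Lambda\cup-\Lambda)\setminus\{0\}$. Form the Blaschke product with zeros $\tanh(a\lambda/2)$, $\lambda\in\Lambda'$, and compose it with the map above. This gives a bounded analytic function $B$ on the strip. It is even, real on $\mathbb R$, zero on $\Lambda'$ and non-zero at the origin.

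Choose an even real polynomial $q$ such that

$$F(z):=B(z)^{k+1}e^{-z^2}q(z)=1+O(z^{k+1})\quad\text{as }z\to0.$$

Then $F$ is the Fourier transform of a real function $\vartheta$, which decays exponentially by a contour shift. We have $\int\vartheta=1$, and the moments of $\vartheta$ of orders $1,\dots,k$ vanish.

The function $\vartheta$ may change sign, so we smooth it. Let $\phi$ be the standard normal density and put

$$g(v)=(1-\epsilon)\phi(v)+\epsilon\big(\tfrac12e^{-|v|}+\chi(v)\big).$$

Here $\chi$ is smooth, supported on $[-1,1]$, and chosen so that $\frac12e^{-|v|}+\chi$ has the same moments as $\phi$ of orders $0,\dots,k$. A polynomial times a bump function will do. For small $\epsilon>0$, the function $g$ is a positive density and $\log g$ is Lipschitz.

Let $g_\sigma=\sigma^{-1}g(\cdot/\sigma)$. For large $\sigma$,

$$\Big|\frac{\vartheta*g_\sigma}{g_\sigma}-1\Big|\le\int|\vartheta(x)|\big(e^{C|x|/\sigma}-1\big)\,dx\le\frac12.$$

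Hence $\vartheta*g_\sigma$ is a bounded, light-tailed probability density with the first $k$ moments of $N(0,\sigma^2)$. Let $V$ have this density. Its characteristic function has zeros of order at least $k+1$ on $\Lambda'$.

Consequently, every trigonometric polynomial $P$ with frequencies in $\Lambda$ and constant term $c_P$ satisfies $\mathbb E[V^jP(t+V)]=c_P\mathbb EV^j$ for $0\le j\le k$. Let $P\to m$ uniformly. The case $j=0$ shows that $c_P$ converges, and (c) follows. □

**Lemma 6.** *Let Assumptions 1 and 6 hold, with $m_0$ in a closed set $\mathcal M\subset\mathcal H$ containing no constant function. Suppose either that no member of $\mathcal M$ is periodic, or that $v^\top W$ has density at most $L$ for every unit vector $v$. Then Assumption 5 holds, with $\zeta$ and $\kappa$ depending only on $(L,\mathcal M,(f_K))$.*

*Proof.* The density bound for $U$ follows by conditioning on $W$.

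*Part (i).* Suppose it fails for some $r>0$. Then there is a sequence of instances, of possibly varying dimension, with links $m_j\in\mathcal M$ and candidates $(b_j,g_j)$ such that $|b_j-\beta_{0,j}|_2\ge r$ and $Q_j\to0$. Put $V_j=W^\top\beta_{0,j}$ and $V_j'=W^\top b_j$.

Along a subsequence, $(V_j,V'_j)$ converges in law to some $(V,V')$, while $m_j\to m\in\mathcal M$ and $g_j\to g\in\mathcal H$. Uniform integrability gives $\operatorname{Var}(V-V')\ge r^2/L$. For integers $K\ge K_0$, Assumption 6 gives

$$\mathbb E\min\Big\{1,\int_{-K_0}^{K_0}\big(m_j(t+V_j)-g_j(t+V'_j)\big)^2dt\Big\}\le\frac{Q_j}{f_K}+\frac1K.$$

Let $j\to\infty$ and then $K\to\infty$. Since $K_0$ is arbitrary, $g=m(\cdot+V-V')$ almost surely. Thus $V-V'$ lies almost surely in one coset of the group of periods of $m$.

Under the first hypothesis this coset is a point, which contradicts the variance bound. Under the second it is countable, because $m$ is continuous and non-constant. But then $V_j-V'_j$, and hence $V-V'$, has density at most $L/r$. This is again a contradiction.

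*Part (ii).* Let $|b|_2\le2L$. Let $\mathcal E$ be the event that $|W^\top b|\le K/2$ and $f(t\mid W)\ge f_K$ on $[-K,K]$. Its probability tends to one uniformly as $K\to\infty$. For large $K$ and every unit vector $v$,

$$\inf_{a\in\mathbb R}\mathbb E[\mathbb I_{\mathcal E}(v^\top W-a)^2]=\mathbb E[\mathbb I_{\mathcal E}(v^\top W)^2]-\frac{(\mathbb E[\mathbb I_{\mathcal E^c}v^\top W])^2}{\mathbb P(\mathcal E)}\ge\frac1{2L}.$$

On $\mathcal E$, the conditional density of $U_b$ is at least $f_K$ on $[-K/2,K/2]$. Hence every measurable function $a$ satisfies

$$\mathbb E\big[m_0'(U_b)^2(v^\top W-a(U_b))^2\big]\ge\frac{f_K}{2L}\int_{-K/2}^{K/2}m_0'(u)^2du.$$

The open sets of functions whose oscillation on $[-K/2,K/2]$ exceeds $1/K$ increase with $K$ and cover $\mathcal M$. By compactness, one of them contains $\mathcal M$. For such $K$ the last integral is at least $K^{-3}$. Taking $a(U_b)=\mathbb E[v^\top W\mid U_b]$ completes the proof. □

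**Lemma 7.** *If (A.3) holds for an integer $k\ge2$, then the family (A.2) is $k$-hard.*

*Proof.* Write $\xi=V/\sigma$ and $O=(T,Y)$. Let $P_u$ be the law of $(W,O)$. Let $P_0$ be the law under which $W$ is standard normal and independent of $O$, with the same law of $O$. Given $\epsilon$, set

$$\gamma=\epsilon/(4k),\qquad D=s^\gamma,\qquad A=\sqrt{D/2},\qquad\tau=s^{-k(1-4\gamma)/2}.$$

*A prior.* Divide $s^2$ coordinates into $s$ blocks of size $s$, and choose one coordinate uniformly from each block. Fill these coordinates with a uniform point $z$ of the unit sphere in $\mathbb R^s$. Call the resulting law of $u$ the prior $\nu$.

For two independent draws, let $x=u^\top u'$. The supports share a $\mathrm{Binomial}(s,1/s)$ number of coordinates, which exceeds $D$ with probability at most $6e^{-D}$. Also $\mathbb P(|z_1|>t)\le2e^{-st^2/2}$. Therefore

$$\mathbb P(|x|>2D^2/s)\le10se^{-D}. \tag{C.1}$$

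The variable $|x|$ is stochastically dominated by $|z_1|$, and $1-z_1^2$ has the $\mathrm{Beta}((s-1)/2,1/2)$ law. For $s\ge6$ it follows that

$$\mathbb E(1-|x|)^{-2}\le4\,\mathbb E(1-z_1^2)^{-2}\le C. \tag{C.2}$$

*Hermite coefficients.* Let $h_j$ be the orthonormal Hermite polynomials. Put $\bar\xi=[\xi]_A$ and $\alpha_j=\mathbb E\big(\mathbb E[h_j(\bar\xi)\mid O]\big)^2$. By (A.3), $\mathbb E[h_j(\xi)\mid O]=0$ for $1\le j<k$. Hence

$$\alpha_j\le\mathbb E\big(h_j(\bar\xi)-h_j(\xi)\big)^2\le Ce^{-cA},\qquad1\le j<k.$$

For all $j\ge1$ and $A\ge1$,

$$\alpha_j\le\min\{(4A)^{2j},\ 4e^{A^2/2}\}.$$

The first bound follows from $\sqrt{j!}\,h_j(y)=\mathbb E(y+iZ)^j$ with $Z\sim N(0,1)$, together with $\|Z\|_j\le\sqrt j$ and $j!\ge(j/e)^j$. The second follows from Cramér's inequality $|h_j(y)|\le2e^{y^2/4}$.

*Mixtures are close to $P_0$.* Let $\mathcal U$ satisfy $\nu(\mathcal U)\ge e^{-D/16}$, and let $\nu_{\mathcal U}$ be the conditional prior. Replacing $\xi$ by $\bar\xi$ in $W$, with $O$ unchanged, alters each $P_u$ by at most $Ce^{-cA}$ in total variation.

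Next replace $W$ by $\theta W+\sqrt{1-\theta^2}\,G'$, where $0<\theta<1$ and $G'$ is an independent standard normal vector. By Mehler's formula, the resulting law has density

$$\sum_{j\ge0}\theta^j\,\mathbb E[h_j(\bar\xi)\mid O]\,h_j(u^\top w)$$

with respect to $P_0$. Under $P_0$ we have $\mathbb E[h_j(u^\top W)h_l(u'^\top W)]=x^j\mathbb I\{j=l\}$. The $\chi^2$ divergence of the $\nu_{\mathcal U}$-mixture from $P_0$ is therefore at most

$$\mathbb E_{\nu_{\mathcal U}\otimes\nu_{\mathcal U}}\sum_{j\ge1}\alpha_j|x|^j\le Ce^{-cA}+\sum_{j\ge k}\Big(\frac{16D^3}{s}\Big)^j+4e^{D/8+D/4}\,\mathbb E_{\nu\otimes\nu}\frac{\mathbb I\{|x|>2D^2/s\}}{1-|x|}.$$

By (C.1), (C.2) and Cauchy–Schwarz, the last term is at most $C\sqrt s\,e^{-D/8}$. The whole expression is thus at most $Cs^{-k(1-3\gamma)}$, uniformly in $\theta$. Total variation is lower semicontinuous under weak convergence, so we may let $\theta\to1$. For large $s$,

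$$d_{\rm TV}\Big(\int P_u\,d\nu_{\mathcal U},\,P_0\Big)\le Cs^{-k(1-3\gamma)/2}<\tau. \tag{C.3}$$

*Queries.* For a query $q$, consider the two sets $\{u:\pm(P_uq-P_0q)>\tau\}$. By (C.3), each has prior mass below $e^{-D/16}$.

Let the oracle answer $P_0q$ whenever this answer is admissible, and answer truthfully otherwise. Fix the algorithm's random seed, and suppose it makes at most $e^{D/32}$ queries. Outside a set of prior mass $2e^{-D/32}$, it receives the same answers and returns the same list.

A fixed vector $b$ is within $\sigma/2$ of $\sigma u$ only if $b\ne0$ and $u^\top b/|b|_2\ge\sqrt3/2$. This has prior probability at most $2e^{-3s/8}$. A list of at most $e^{D/32}$ vectors therefore succeeds with prior probability at most

$$2e^{-D/32}+2e^{D/32-3s/8}<1/2.$$

Averaging over the seed gives an instance on which the algorithm fails with probability more than $1/2$. The definition of $k$-hardness holds with exponent $c=\gamma/2$. □
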